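# The worst-case smallest singular value of Khatri–Rao sketches with two Gaussian factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for randomized eigensolvers depend on the smallest singular value of $\Omega^TU$, where $\Omega$ is a random matrix and $U$ is an orthonormal basis of an unknown $k$-dimensional subspace. We determine the worst case over $U$, up to a factor $1+o(1)$, when $\Omega$ is the Khatri–Rao product of two real Gaussian matrices with $k+p$ columns. We assume that one factor has at least $k$ rows and that the oversampling $p$ tends to infinity, at any rate relative to $k$. We prove an explicit, non-asymptotic lower bound for every subspace and show that subspaces with a common Kronecker factor attain it asymptotically. For $p=o(k)$, the worst squared singular value is asymptotic to $8p^3/(27\pi k^2)$. This yields the asymptotically exact number of samples needed to keep $\|(\Omega^TU)^\dagger\|_2$ below a given level. It also gives a guarantee for contour integral eigensolvers with oversampling independent of $k$.

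## 1 Introduction

Many randomized algorithms probe an unknown subspace of $\mathbb R^n$ with the columns of a random matrix $\Omega\in\mathbb R^{n\times\ell}$. They succeed if no direction of the subspace is nearly missed. For an orthonormal basis $U\in\mathbb R^{n\times k}$, this is measured by
$$\sigma_{\min}(\Omega^TU)=\min_{\|v\|_2=1}\|\Omega^TUv\|_2,$$
the reciprocal of $\|(\Omega^TU)^\dagger\|_2$. If $\Omega$ has independent standard Gaussian entries, the choice of $U$ is irrelevant, and $\sigma_{\min}^2$ is asymptotic to $(\sqrt\ell-\sqrt k)^2$ when $k\to\infty$ and $\ell/k$ tends to a limit larger than one [1].

**Random Khatri–Rao matrices.** Throughout this paper, $n=\tilde n\hat n$ and
$$\Omega=\tilde\Omega\odot\hat\Omega=[\,g_1\otimes h_1,\ \dots,\ g_\ell\otimes h_\ell\,],\qquad \ell=k+p,$$
with independent standard Gaussian vectors $g_i\in\mathbb R^{\tilde n}$ and $h_i\in\mathbb R^{\hat n}$. We do not normalize $\Omega$.

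Bujanović, Grubišić, Kressner, and Lam [4] use such matrices in eigensolvers and bound $\sigma_{\min}(\Omega^TU)$ for $\ell\gtrsim k^{3/2}$. Their experiments [4, Example 6] indicate that far fewer samples suffice, but also that $U$ now matters. A random subspace behaves as in the unstructured case, whereas
$$U_\star=[\,u\otimes v_1,\ \dots,\ u\otimes v_k\,],\qquad \|u\|_2=1,\quad v_1,\dots,v_k\ \text{orthonormal},\tag{1}$$
needs more samples. We determine how large this loss is, and show that asymptotically no subspace is worse.

**The worst case.** Let $\xi$ be the square of a standard Gaussian variable, and set
$$\varphi(m)=\mathbb E\,\frac1{1+m\xi},\qquad \mathcal E(k,\ell)=\max_{m>0}\frac{p-\ell\varphi(m)}{m}.\tag{2}$$
Our first result, Theorem 7, states that for every $U$, with probability at least $1-\delta$,
$$\sigma_{\min}^2(\Omega^TU)\ \ge\ \Big(1-C\big(\log(e/\delta)/p\big)^{1/32}\Big)\,\mathcal E(k,\ell),$$
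where $C$ is an absolute constant. Our second result, Theorem 9, states that $\sigma^2_{\min}(\Omega^TU_\star)/\mathcal E(k,\ell)\to1$ in probability as $p\to\infty$, however $k$ depends on $p$.

For $p=o(k)$ we have $\mathcal E(k,\ell)\sim 8p^3/(27\pi k^2)$, while $(\sqrt\ell-\sqrt k)^2\sim p^2/(4k)$. Consequently, keeping $\|(\Omega^TU)^\dagger\|_2$ bounded for all $U$ takes oversampling of order $k^{2/3}$. Corollary 11 gives the constant.

**Related work.** The two-sided embedding result of [4] was followed by the analysis of Saibaba, Verma, and Ballard [13], and by that of Beretta and Musco [3], for whom $\ell$ is linear in $k$ up to logarithms. The closest work is by Camaño, Epperly, Meyer, and Tropp [6]. They show that $\ell=O(k)$ suffices for $\sigma_{\min}^2\gtrsim\ell$; see also the survey [8, Section 15.2]. These works allow more than two factors. To our knowledge, even for two factors, no earlier result identifies the worst subspace, gives the sharp constant for a fixed ratio $\ell/k$, or gives the sharp order for $p=o(k)$. That rank-one vectors are unfavorable in norm and trace estimation is known from [5, 11].

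General lower bounds for matrices with independent rows [9, 12, 15, 16] are not designed to give such constants. Chafaï and Tikhomirov [7] do obtain the sharp value $(\sqrt\ell-\sqrt k)^2$, under a concentration assumption on projections of the rows. That assumption and its conclusion both fail for (1).

Our proof uses a barrier below the spectrum, an idea of Batson, Spielman, and Srivastava [2] that Srivastava and Vershynin [15] adapted to random matrices. We add the square of the resolvent to their potential. Instead of summing the increments of the barrier, we insert it into the classical leave-one-out identity [10, 14]. This avoids any need for quadratic forms to concentrate, and it gives errors that are small relative to $p$ rather than $\ell$.

**Structure of the paper.** Section 2 proves the lower bound, and Section 3 shows that (1) attains it. Section 4 derives the sample counts and the application to eigensolvers. Two inequalities for a single vector $g\otimes h$ are proved in the Appendix.

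We write $C$ for absolute constants that may change between occurrences, and $s_+=\max\{s,0\}$.

## 2 A lower bound for every subspace

Writing $1/(1+s)=\int_0^\infty e^{-t(1+s)}dt$ gives
$$\varphi(m)=\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1+2tm}},\qquad \frac1{\sqrt{1+2m}}\le\varphi(m)\le\sqrt{\frac{\pi}{2m}}.\tag{3}$$
The function $\varphi$ is decreasing and convex, and the upper bound is asymptotically exact as $m\to\infty$. Inserting this bound into (2) yields
$$\mathcal E(k,\ell)\ge\frac{8}{27\pi}\,\frac{p^3}{\ell^2}.\tag{4}$$
When $p/\ell\to0$, the ratio of the two sides tends to one, because $\ell\varphi(m)<p$ then forces $m\to\infty$.

### 2.1 Inequalities for one Kronecker product

Let $\omega=g\otimes h$ be distributed as a column of $\Omega$, and let $\gamma$ be a standard Gaussian vector of the appropriate length. We begin with three elementary facts.

**Lemma 1.** *Let $Q$ be positive semidefinite.*

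*(a) Let $Q$ be $n\times n$, and let $\Theta$ be a centered Gaussian $\tilde n\times\hat n$ matrix whose entries, ordered like those of $\omega$, have covariance $2Q$. Then*
$$\mathbb E\,e^{-\omega^TQ\omega}=\mathbb E\det(I+\Theta\Theta^T)^{-1/2}\le\mathbb E\,(1+2\gamma^TQ\gamma)^{-1/2}.$$

*(b) $\mathbb E\,(1+2\gamma^TQ\gamma)^{-1}\le\big(1+2(\operatorname{tr}Q-2\|Q\|_2)_+\big)^{-1}$.*

*(c) If $0<\|Q\|_2\le0.995\operatorname{tr}Q$, then $\mathbb E\,(\gamma^TQ\gamma)^{-1/2}\le C(\operatorname{tr}Q)^{-1/2}$.*

*Proof.* (a) Evaluate $\mathbb E\exp(\mathrm i\,g^T\Theta h)$ by integrating first over $\Theta$, or first over $g$ and $h$. This gives the equality. The determinant is at least $1+\|\Theta\|_F^2$, which is distributed as $1+2\gamma^TQ\gamma$.

(b) Let $X=1+2\gamma^TQ\gamma\ge1$. Gaussian integration by parts gives
$$1=(1+2\operatorname{tr}Q)\,\mathbb EX^{-1}-8\,\mathbb E[\gamma^TQ^2\gamma/X^2]\ge(1+2\operatorname{tr}Q-4\|Q\|_2)\,\mathbb EX^{-1}.$$

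(c) The eigenvalues can be split into two groups, each with sum at least $0.005\operatorname{tr}Q$. Accordingly, $\gamma^TQ\gamma=X_1+X_2\ge\sqrt{X_1X_2}$ with independent $X_1,X_2$. By convexity, $\mathbb EX_j^{-1/4}\le(\mathbb EX_j)^{-1/4}\,\mathbb E\xi^{-1/4}$, and $\mathbb E\xi^{-1/4}<\infty$. ∎

Parts (a) and (b) and Jensen's inequality imply
$$\mathbb E\,e^{-\omega^TQ\omega}\le\big(1+2(\operatorname{tr}Q-2\|Q\|_2)_+\big)^{-1/2}.\tag{5}$$
An isolated small singular value produces quadratic forms of low rank, for which (5) says nothing. The next result allows an arbitrary second form, provided that it enters linearly.

**Theorem 2.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $P,Q\in\mathbb R^{n\times n}$ be positive semidefinite, let $M=\operatorname{tr}P+\operatorname{tr}Q$, and suppose that $\|Q\|_F\le\kappa M$ with $\kappa\le\kappa_0$. Then*
$$\mathbb E\big[e^{-\omega^TQ\omega}(1-\omega^TP\omega)\big]\le\frac{1+C\kappa}{\sqrt{1+2M}}.$$

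We also need a variant for a dominant form of rank one.

**Lemma 3.** *Let $w:[0,\infty)\to\mathbb R$ be bounded and continuous, with $\mathbb E\,w(\mu\xi)\le(1-\mu)_+$ for all $\mu\ge0$. Let $Q$ be positive semidefinite, let $y\in\mathbb R^n$ be a unit vector, and let $a>0$ satisfy $a\ge10^5\|Q\|_2$. Then*
$$\mathbb E\big[e^{-\omega^TQ\omega}\,w\big(a(y^T\omega)^2\big)\big]\le0.76\,(2a)^{-1/2}.$$

Both proofs are given in the Appendix.

### 2.2 A barrier with two powers of the resolvent

Fix $m>0$ and $\kappa\in(0,1)$, and put
$$\varepsilon=\kappa^7,\qquad c=\frac1{\varepsilon^2m},\qquad\theta=\frac{\kappa\varepsilon^2}{6}.$$

**Definition 4.** For a symmetric $k\times k$ matrix $S$ and $t<\lambda_{\min}(S)$, let
$$\Psi(S,t)=\operatorname{tr}(S-tI)^{-1}+c\operatorname{tr}(S-tI)^{-2}.$$
The *barrier* $\beta(S)$ is the unique $t<\lambda_{\min}(S)$ with $\Psi(S,t)=m$.

The barrier is well defined because $\Psi(S,\cdot)$ increases from $0$ to $\infty$. For $R=(S-\beta(S)I)^{-1}$, the second term of the potential ensures that
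$$\|R\|_F\le\sqrt{m/c}=\varepsilon m.\tag{6}$$
This will supply the hypothesis of Theorem 2, whatever the spectrum of $S$. Given also $x\in\mathbb R^k$, we write
$$q=x^TRx,\qquad r=c\,x^TR^2x,\qquad z=\frac r{1+q},$$
$$D(S,x)=\frac{1-z}{1+q},\qquad\Delta(S,x)=\beta(S+xx^T)-\beta(S).$$

**Lemma 5.** *(a) We have $\Delta(S,x)\ge0$. If $c\|R\|_F\ge1$ and $z\le c\|R\|_F/2$, then $\Delta(S,x)\le6c$.*

*(b) If $S=\sum_{i=1}^jx_ix_i^T$ with $j\ge0$, then*
$$j-k-\varepsilon^{-2}-m\beta(S)\le\sum_{i=1}^jD(S-x_ix_i^T,x_i).$$

*Proof.* (a) Adding $xx^T$ does not decrease any eigenvalue, so $\Delta\ge0$. By the Sherman–Morrison formula,
$$R':=(S+xx^T-\beta(S)I)^{-1}=R-\frac{Rxx^TR}{1+q},\qquad R'x=\frac{Rx}{1+q}.\tag{7}$$
Let $f=\|R\|_F$. The trace and the Frobenius norm of $R-R'$ both equal $z/c\le f/2$. Hence
$$m-\Psi(S+xx^T,\beta(S))\le\frac f2(1+2cf)\le\frac32cf^2.$$
The function $\Psi(S+xx^T,\cdot)$ is convex, and its derivative at $\beta(S)$ is at least $\|R'\|_F^2\ge f^2/4$. Thus $\Delta\le6c$.

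(b) Let $S_i=S-x_ix_i^T$ and $R_i'=(S-\beta(S_i)I)^{-1}$. Both $R$ and $R_i'$ are functions of $S$, and $\beta(S_i)\le\beta(S)$. Therefore $R+cR^2\succeq R_i'+c(R_i')^2$. Applying (7) to the pair $(S_i,x_i)$ gives
$$x_i^T(R+cR^2)x_i\ge1-D(S_i,x_i).$$
The left-hand sides sum to
$$\operatorname{tr}\big((R+cR^2)S\big)=k+c\operatorname{tr}R+m\beta(S),$$
and $c\operatorname{tr}R\le cm=\varepsilon^{-2}$. ∎

Theorem 2 bounds the expectation of each summand in (b) by approximately $\varphi(m)$, which explains formula (2). To obtain a tail bound, we need the same estimate with an exponential weight. This takes some care because $D$ changes sign.

**Lemma 6.** *Suppose that $\kappa$ is below a sufficiently small absolute constant. Let $U\in\mathbb R^{n\times k}$ have orthonormal columns and let $x=U^T\omega$. For every fixed symmetric $S$,*
$$\mathbb E\big[e^{-\theta m\Delta(S,x)}D(S,x)\big]\le(1+C\kappa)\,\varphi(m).$$

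*Proof.* Write $\chi=e^{-\theta m\Delta}\in(0,1]$ and $f=\|R\|_F$.

If $cf^2<\kappa m$, then $\operatorname{tr}R-2\|R\|_2\ge(1-3\kappa)m$ by (6). We use $\chi D\le1/(1+q)$, apply (5) to $Q=tURU^T$, and integrate against $e^{-t}dt$. By (3), this proves the claim.

From now on, let $cf^2\ge\kappa m$ and put $K=\kappa^{-6}$. Then $cf\ge\kappa^{-13/2}\ge4K$. Since $6c\theta m=\kappa$, Lemma 5(a) shows that
$$\chi\ge1-\kappa\quad\text{whenever}\quad z\le cf/2.\tag{8}$$
Define
$$W_0(s)=\frac{1-(1-2\kappa)s}{(1+\kappa s)^2},\qquad W(s)=W_0(s)+\frac{2\kappa^4}{1+s/K}.$$
Expanding $(1-s)(1+\kappa s)^2$ shows that $W_0(s)\ge1-s$ for $s\ge0$. For $s\ge1$ we have $W_0(s)\ge(1-s)/(1+\kappa s)^2\ge(1-\kappa)(1-s)$. For $s\ge K$ we have $W_0(s)\ge-1/(\kappa^2s)$, and hence $W(s)\ge0$. These three inequalities imply
$$\chi(1-s)\le W(s),\quad\text{provided that } s>K\text{ or }\chi\ge1-\kappa.\tag{9}$$
Choose an absolute constant $m_1\ge1$ such that $\varphi(m)\ge0.8\sqrt{\pi/(2m)}$ for $m\ge m_1$. We distinguish two cases according to the matrix $T=R+cR^2$, which has trace $m$.

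*Case 1: $m\le m_1$ or $\|T\|_2\le0.995\,m$.* By (8), we may take $s=z$ in (9). This gives
$$\chi D\le\frac{W(z)}{1+q}=\int_0^\infty e^{-t}e^{-t(q+\kappa r)}\big(1-t(1-\kappa)r\big)\,dt+\frac{2\kappa^4}{1+q+r/K}.$$
Apply Theorem 2 with
$$Q=tU(R+\kappa cR^2)U^T,\qquad P=t(1-\kappa)c\,UR^2U^T.$$
Here $M=tm$, and $\|Q\|_F\le2\kappa M$ by (6). The integral therefore has expectation at most $(1+C\kappa)\varphi(m)$.

If $m\le m_1$, the last term is at most $2\kappa^4\le C\kappa\varphi(m)$. Otherwise we use $q+r/K\ge x^TTx/K$. By Lemma 1(a), (3), and Lemma 1(c), the expectation of the last term is at most
$$2\kappa^4\,\mathbb E\,\varphi(\gamma^TT\gamma/K)\le C\kappa^4\sqrt{K/m}\le C\kappa\varphi(m).$$

*Case 2: $m>m_1$ and $\|T\|_2>0.995\,m$.* Let $\nu_1\ge\nu_2$ be the two largest eigenvalues of $R$, with $\nu_2=0$ if $k=1$. Let $v$ be a unit eigenvector for $\nu_1$. By (6), $c\nu_1^2\ge0.99\,m$. Thus $c\nu_2^2\le0.01\,m$ and $\nu_2\le f/9$.

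Set $r_1=c\nu_1^2(v^Tx)^2$ and $z_1=r_1/(1+q)$. Since $0\le r-r_1\le c\nu_2q$, we have $z_1\le z\le z_1+cf/9$. In particular, $z_1\le K$ implies $z\le cf/2$. So (9) applies with $s=z_1$, and
$$\chi D\le\frac{W(z_1)}{1+q}=\int_0^\infty e^{-t}e^{-tq}\,w(tr_1)\,dt,$$
where
$$w(s)=e^{-\kappa s}\big(1-(1-\kappa)s\big)+2\kappa^4e^{-s/K}.$$
For $\mu\ge0$, a Gaussian integration gives
$$\mathbb E\,w(\mu\xi)=\frac1{\sqrt{1+2\kappa\mu}}\left(1-\frac{(1-\kappa)\mu}{1+2\kappa\mu}+2\kappa^4\sqrt{\frac{1+2\kappa\mu}{1+2\mu/K}}\right).$$
The last term in the parentheses is at most $2\kappa^4\sqrt{\kappa K}\le\kappa$. For small $\kappa$, the expression in parentheses is thus negative when $\mu\ge2$, and at most $1+\kappa-(1-5\kappa)\mu$ when $\mu\le2$. Hence
$$\mathbb E\,w(\mu\xi)\le1.01\,(1-0.99\mu)_+.$$
We apply Lemma 3 to the function $w(\cdot/0.99)/1.01$, with $Q=tURU^T$, $y=Uv$, and $a=0.99\,tc\nu_1^2$. Its condition on $a$ holds by (6). We obtain
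$$\mathbb E[e^{-tq}w(tr_1)]\le0.8\,(2tm)^{-1/2}.$$
Integration gives $\mathbb E[\chi D]\le0.8\sqrt{\pi/(2m)}\le\varphi(m)$. ∎

### 2.3 The smallest singular value

**Theorem 7.** *There is an absolute constant $C$ such that the following holds for all $k,p\ge1$, all $\delta\in(0,1)$, and every $U\in\mathbb R^{n\times k}$ with orthonormal columns. With probability at least $1-\delta$,*
$$\sigma_{\min}^2(\Omega^TU)\ge\left(1-C\Big(\frac{\log(e/\delta)}p\Big)^{1/32}\right)\mathcal E(k,\ell).$$

*Proof.* Let $\eta=(\log(e/\delta)/p)^{1/32}$ and $\kappa=\eta^2$. We may assume that $\kappa$ is small enough for Lemma 6, since otherwise the claim is trivial for large $C$. Fix $m>0$, to be chosen later.

Let $x_i=U^T(g_i\otimes h_i)$, and let $\beta_j$ be the barrier of $\sum_{i\le j}x_ix_i^T$. In particular, $\sigma^2_{\min}(\Omega^TU)>\beta_\ell$. With the constant of Lemma 6, put
$$G=(1+C\kappa)\ell\varphi(m),\qquad\Gamma=e^\theta G+\frac1\theta,$$
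$$s_j=m\beta_j-(j-k-\varepsilon^{-2})+\Gamma,\qquad Z_j=\mathbb E\,e^{-\theta s_j}.$$
These expectations are finite because $\beta_j\ge\beta_0$. Lemma 5(b) with $j=0$ gives $s_0\ge\Gamma$, so $Z_0\le1$.

For $1\le j\le\ell$, the left-hand side of Lemma 5(b) equals $\Gamma-s_j$. Multiply that inequality by $e^{-\theta s_j}$ and take expectations. In the $i$th summand, write $\beta_j$ as the barrier without $x_i$ plus the increment $\Delta$. The barrier without $x_i$ is distributed as $\beta_{j-1}$. Conditioning on the other vectors and applying Lemma 6, we get
$$\mathbb E\big[(\Gamma-s_j)e^{-\theta s_j}\big]\le e^\theta GZ_{j-1}.$$
Since $se^{-\theta s}\le1/\theta$ for all real $s$, it follows that $\Gamma Z_j\le e^\theta GZ_{j-1}+1/\theta$. By induction, $Z_\ell\le1$.

By Markov's inequality, $s_\ell\ge-\theta^{-1}\log(1/\delta)$ with probability at least $1-\delta$. On this event,
$$m\beta_\ell\ge p-\ell\varphi(m)-C\kappa\ell\varphi(m)-C\kappa^{-15}\log(e/\delta).\tag{10}$$

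It remains to choose $m$. The function
$$H(m)=\frac{p-\ell\varphi(m)}m=\ell\,\mathbb E\frac{\xi}{1+m\xi}-\frac km\tag{11}$$
tends to $-\infty$ at $0$, is positive for large $m$, and tends to $0$ at infinity. It therefore has a maximizer $m_*$, at which
$$\mathcal E:=\mathcal E(k,\ell)=-\ell\varphi'(m_*),\qquad\ell\varphi(m_*)<p.$$
As $\kappa^{-15}\log(e/\delta)=\eta^2p$, inequality (10) implies, for any choice $m\ge m_*$,
$$\beta_\ell\ge H(m)-C\eta^2p/m.$$

If $m_*\ge1$, take $m=m_*$. For $m\ge1$, (3) gives
$$-m\varphi'(m)=\int_0^\infty\frac{tm\,e^{-t}\,dt}{(1+2tm)^{3/2}}\ge\frac1{C\sqrt m}\ge\frac{\varphi(m)}C.$$
Hence $p=\ell\varphi(m_*)+m_*\mathcal E\le Cm_*\mathcal E$, and $\beta_\ell\ge(1-C\eta^2)\mathcal E$.

If $m_*<1$, take $m=m_*+\eta$. Convexity gives $\mathcal E\ge-\ell\varphi'(1)\ge\ell/C$. By (11) and $\mathbb E\xi^2=3$, we have $H(m)\ge\mathcal E-3\ell\eta$. Since $p/m\le\ell/\eta$, we conclude that $\beta_\ell\ge(1-C\eta)\mathcal E$. ∎

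## 3 Subspaces with a common factor attain the bound

For the matrix $U_\star$ in (1), which requires $\hat n\ge k$, we have
$$(\Omega^TU_\star)^T(\Omega^TU_\star)=\sum_{i=1}^\ell\xi_i\gamma_i\gamma_i^T.$$
Here $\xi_i=(u^Tg_i)^2$, and the vectors $\gamma_i=[v_1,\dots,v_k]^Th_i$ are standard Gaussian and independent of the $\xi_i$. If instead $\tilde n\ge k$, we exchange the two factors. We use the Marchenko–Pastur theorem in the following form.

**Theorem 8** ([10, 14]). *Let $\gamma_1,\dots,\gamma_N\in\mathbb R^d$ be independent standard Gaussian vectors, with $d\to\infty$ and $N/d\to\tau\in(0,\infty)$. Let $w_1,\dots,w_N\ge0$ be weights whose empirical distribution converges weakly to a probability measure $\nu$. Then the empirical eigenvalue distribution of $d^{-1}\sum_iw_i\gamma_i\gamma_i^T$ converges weakly, in probability, to a probability measure whose Stieltjes transform $m=m(z)$ satisfies*
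$$z=\tau\int\frac{w\,d\nu(w)}{1+wm}-\frac1m,\qquad\operatorname{Im}z>0.$$

For real $z$ below the support of the limit, $m(z)$ is positive and the equation holds by continuity. The left endpoint of the support is therefore at most the supremum of the right-hand side over $m>0$. Hence, in probability,
$$\frac1d\,\lambda_{\min}\Big(\sum_iw_i\gamma_i\gamma_i^T\Big)\le\sup_{m>0}\Big(\tau\int\frac{w\,d\nu(w)}{1+wm}-\frac1m\Big)+o(1).\tag{12}$$
By conditioning, (12) extends to random weights and dimensions that are independent of the $\gamma_i$ and satisfy the hypotheses in probability.

**Theorem 9.** *Let $p\to\infty$, and let $k\ge1$ depend on $p$ in any way, with $\hat n\ge k$. Then*
$$\frac{\sigma_{\min}^2(\Omega^TU_\star)}{\mathcal E(k,\ell)}\to1\quad\text{in probability.}$$

*Proof.* Theorem 7 gives the lower bound. For the upper bound, we may pass to a subsequence along which $p/k$ converges in $[0,\infty]$.

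If the limit is positive and finite, apply (12) with $d=k$, $N=\ell$, and $w_i=\xi_i$. The supremum in (12) is convex, and hence continuous, in $\tau>1$. By (11), it is the limit of $\mathcal E(k,\ell)/k$.

If $p/k\to\infty$, then (11) gives $H(m)\ge\ell(1-3m)-k/m$, so $\mathcal E(k,\ell)\ge(1-o(1))\ell$. On the other hand, $\sigma_{\min}^2$ is at most the squared norm of the first column of $\Omega^TU_\star$. This is $(1+o(1))\ell$ by the law of large numbers.

Finally, let $p/k\to0$. We reduce to a problem whose dimensions are proportional to $p$. Fix $T\ge2$ and set
$$J=\{i:\ \sqrt{\xi_i}\le Tp/\ell\},\qquad N=|J|.$$
In probability, $N/p\to T\sqrt{2/\pi}>1$. The empirical distribution of the weights $w_i=\xi_i\ell^2/p^2$, $i\in J$, converges to that of $s^2$, with $s$ uniform on $[0,T]$.

Restrict the Rayleigh quotient to the orthogonal complement of $\{\gamma_i:i\notin J\}$. This can only increase its minimum. When $N>p$, the complement almost surely has dimension
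$$d=k-(\ell-N)=N-p.$$
Conditionally on the weights and the vectors outside $J$, the projections of the remaining $\gamma_i$ onto it are independent and standard Gaussian. So (12) yields
$$\frac{\ell^2}{p^3}\,\sigma_{\min}^2(\Omega^TU_\star)\le\sup_{m>0}\frac1m\left(1-\sqrt{\frac2\pi}\int_0^T\frac{ds}{1+ms^2}\right)+o(1).$$
With $t=m^{-1/2}$, the function under the supremum is
$$t^2\big(1-\sqrt{2/\pi}\;t\arctan(T/t)\big).$$
It is negative for $t\ge2$. On $(0,2]$ it converges uniformly, as $T\to\infty$, to $t^2(1-\sqrt{\pi/2}\,t)$, whose maximum is $8/(27\pi)$. Letting $T\to\infty$ and using (4) completes the proof. ∎

**Remark 10.** Having columns of rank one does not by itself make a subspace unfavorable. For $U=[e_1\otimes e_1,\dots,e_k\otimes e_k]$, the entries of $\Omega^TU$ are i.i.d., and [1] gives the unstructured value $(\sqrt\ell-\sqrt k)^2$ for fixed $\ell/k>1$. The loss for (1) comes from the common factor $u$.

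Such subspaces do occur in eigenvalue problems. The $k$ lowest eigenvectors of a symmetric Kronecker sum $\tilde K\otimes I+I\otimes\hat K$ have the form (1) whenever $\lambda_2(\tilde K)-\lambda_1(\tilde K)>\lambda_k(\hat K)-\lambda_1(\hat K)$. The Laplacian on a sufficiently thin rectangle is an example.

## 4 Application to sample counts and contour integral eigensolvers

### 4.1 The number of samples

We can write $\mathcal E(k,\ell)=\ell\,e(\ell/k)$, where
$$e(\tau)=\max_{m>0}\frac{1-1/\tau-\varphi(m)}m.$$
On $(1,\infty)$, this function is continuous and increases strictly from $0$ to $1$.

**Corollary 11.** *Fix $\delta\in(0,1)$ and let $k\to\infty$, with $\max\{\tilde n,\hat n\}\ge k$.*

*(a) Fix $\alpha\in(0,1)$. The smallest $\ell$ such that $\mathbb P\{\sigma^2_{\min}(\Omega^TU)\ge\alpha\ell\}\ge1-\delta$ for every $U$ is*
$$(1+o(1))\,e^{-1}(\alpha)\,k,$$
*where $e^{-1}$ is the inverse function.*

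*(b) Fix $T>0$. The smallest $p\ge0$ such that $\mathbb P\{\|(\Omega^TU)^\dagger\|_2\le T\}\ge1-\delta$ for every $U$ is*
$$(1+o(1))\,\frac32\,\pi^{1/3}\,(k/T)^{2/3}.$$

*Proof.* Sufficiency follows from Theorem 7, together with (4) for part (b).

For necessity, take $U=U_\star$ and note that $\sigma_{\min}$ does not decrease when columns are added to $\Omega$. Part (b) then follows from Theorem 9 and the asymptotic equality in (4).

For (a), choose $1<\tau_0<\tau_1<e^{-1}(\alpha)$ with $\tau_0e(\tau_0)<\alpha$. Theorem 9 excludes $\tau_0k\le\ell\le\tau_1k$ for large $k$. Monotonicity then excludes $k\le\ell<\tau_0k$, and $\sigma_{\min}=0$ for $\ell<k$. Now let $\tau_1$ tend to $e^{-1}(\alpha)$. ∎

**Example 12.** The constants can be evaluated from
$$\varphi(m)=\sqrt{\frac{\pi}{2m}}\;\exp\Big(\frac1{2m}\Big)\operatorname{erfc}\frac1{\sqrt{2m}}$$
and the parametrization $e(\tau)=-\varphi'(m)$, $1/\tau=1-\varphi(m)+m\varphi'(m)$. The table lists rounded limits as $k\to\infty$.

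| | Unstructured Gaussian | Khatri–Rao, worst subspace |
|---|---|---|
| $\sigma_{\min}^2/\ell$ for $\ell=2k$ | 0.086 | 0.020 |
| $\ell/k$ needed for $\sigma_{\min}^2\ge\ell/25$ | 1.56 | 2.49 |
| $\ell/k$ needed for $\sigma_{\min}^2\ge\ell/2$ | 11.7 | 28.8 |

### 4.2 Contour integral eigensolvers

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. Let $(\lambda_j,u_j)$ be the eigenpairs of the pencil, with $B$-orthonormal $u_j$. Given a rational filter $\rho$, order them by decreasing $|\rho(\lambda_j)|$, and assume that $|\rho(\lambda_k)|>|\rho(\lambda_{k+1})|$. The method of [4] computes $Z=\rho(B^{-1}A)B^{-1/2}\Omega$. Set
$$U=B^{1/2}[u_1,\dots,u_k],\qquad U_\perp=B^{1/2}[u_{k+1},\dots,u_n],\qquad\Lambda_\perp=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n).$$
If $U^T\Omega$ has full row rank, then [4, Theorem 7] states that, for $j\le k$,
$$\tan\angle_B(u_j,\operatorname{span}Z)\le\frac{\|\rho(\Lambda_\perp)(U_\perp^T\Omega)(U^T\Omega)^\dagger e_j\|_2}{|\rho(\lambda_j)|},\tag{13}$$
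where the angle is measured in the $B$-inner product. The probabilistic version in [4, Corollary 8] assumes $\ell\gtrsim k^{3/2}$. Theorem 7 reduces this to $k$ plus a term independent of $k$.

**Corollary 13.** *If $p\ge C\log(e/\delta)$, then with probability at least $1-2\delta$, for all $j\le k$,*
$$\tan\angle_B(u_j,\operatorname{span}Z)\le\frac5{\sqrt\delta}\Big(1+\frac kp\Big)^{3/2}\,\frac{\|\rho(\Lambda_\perp)\|_F}{|\rho(\lambda_j)|}.$$

*Proof.* By Theorem 7 and (4), with probability at least $1-\delta$,
$$\sigma_{\min}^2(\Omega^TU)\ge\tfrac12\mathcal E(k,\ell)\ge\frac{4p^3}{27\pi\ell^2}.$$
Since $\mathbb E\,\omega\omega^T=I$, Markov's inequality gives $\|\rho(\Lambda_\perp)U_\perp^T\Omega\|_F^2\le\ell\|\rho(\Lambda_\perp)\|_F^2/\delta$ with probability at least $1-\delta$. Insert both bounds into (13) and use $27\pi/4<25$. ∎

## 5 Conclusions

For two real Gaussian factors, one of them with at least $k$ rows, $\mathcal E(k,\ell)$ is the best possible bound on $\sigma_{\min}^2(\Omega^TU)$ that holds for all subspaces, up to a factor tending to one as $p\to\infty$. The unfavorable subspace tested in [4] is asymptotically extremal.

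Theorem 7 gives no information when $p$ is below an absolute constant, and we have not optimized the exponent $1/32$. We do not claim that Corollary 13 is sharp. For three or more factors, the natural candidate for the worst case fixes all factors but one. Our method would require an analogue of Theorem 2 in that setting, which we leave open.

## 6 Appendix

Here we prove Lemma 3 and Theorem 2. Fix a positive semidefinite $Q\in\mathbb R^{n\times n}$, and now write $q=\omega^TQ\omega$ and $f=\|Q\|_F$. Define
$$Q_h=(I\otimes h)^TQ(I\otimes h),\qquad Q^g=(g\otimes I)^TQ(g\otimes I),$$
so that $q=g^TQ_hg=h^TQ^gh$. The partial traces $\tilde Q=\mathbb EQ_h$ and $\hat Q=\mathbb EQ^g$ both have trace $\operatorname{tr}Q$. Set
$$L_h=\det(I+2Q_h)^{-1/2},\qquad L^g=\det(I+2Q^g)^{-1/2},\qquad L=\mathbb Ee^{-q}=\mathbb EL_h=\mathbb EL^g.$$

For fixed $h$, multiplying the law of $g$ by $e^{-q}$ gives $L_h$ times the law $N(0,(I+2Q_h)^{-1})$. The analogous statement holds for fixed $g$.

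Let $\sigma(h)=(1+2\|Q_h\|_2)^{1/2}$, and note that $L_h\le1/\sigma(h)$. For a unit vector $v\in\mathbb R^{\hat n}$, let
$$\zeta_v=v^Th/\sigma(h).$$
Suppose that $P$ is positive semidefinite with trace $a$. Diagonalizing its partial trace gives $\operatorname{tr}P_h=a\sum_j\pi_j(v_j^Th)^2$, with unit vectors $v_j$ and weights $\pi_j\ge0$ that sum to one. The mean of $\omega^TP\omega$ under the reweighted law of $g$ therefore satisfies
$$\mu(h):=\operatorname{tr}\big(P_h(I+2Q_h)^{-1}\big)\ge a\sum_j\pi_j\zeta_{v_j}^2.\tag{14}$$
The next two lemmas limit how small $\zeta_v$ can be under the weight $L_h$.

**Lemma 14.** *If $a>0$ and $a\ge10^5\|Q\|_2$, then every unit vector $v$ satisfies*
$$\mathbb E\big[L_h(1-a\zeta_v^2)_+\big]\le0.76\,(2a)^{-1/2}.$$

*Proof.* Since $\|Q_h\|_2^{1/2}=\|Q^{1/2}(I\otimes h)\|_2$, the function $\sigma$ is Lipschitz with constant $\sqrt{2\|Q\|_2}$. Let $\vartheta=\sqrt{2\|Q\|_2/a}<0.0045$. Write $h=sv+h'$ with $h'\perp v$, and fix $h'$.

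If $|\zeta_v|\le t\le a^{-1/2}$, then $|\sigma(h)-\sigma(h')|\le\vartheta\sigma(h)$. Consequently,
$$|s|\le\frac{t\,\sigma(h')}{1-\vartheta},\qquad L_h\le\frac{1+\vartheta}{\sigma(h')}.$$
The density of $s$ is at most $1/\sqrt{2\pi}$, so
$$\mathbb E\big[L_h\mathbf 1_{|\zeta_v|\le t}\big]\le\frac{1+\vartheta}{1-\vartheta}\cdot\frac{2t}{\sqrt{2\pi}}.$$
Integrating against $2at\,dt$ over $[0,a^{-1/2}]$ bounds the expectation in the statement by
$$\frac{1+\vartheta}{1-\vartheta}\cdot\frac4{3\sqrt\pi}\,(2a)^{-1/2}\le0.76\,(2a)^{-1/2}.\qquad∎$$

**Lemma 15.** *Let $\alpha=\|\tilde Q\|_2$. Every unit vector $v$ satisfies*
$$\mathbb E\big[L_h\zeta_v^2\big]\ge\frac{1+2\alpha-6f}{1+2\alpha+5f}\,L^3.$$

*Proof.* Let $h'=h-(v^Th)v$, and set
$$J=\mathbb E[(v^Th)^2L_h],\qquad F=\mathbb EL_{h'}.$$
We establish three inequalities.

First, fix $g$ and let $\mathbb E'$ denote expectation over $h\sim N(0,\Sigma)$, where $\Sigma=(I+2Q^g)^{-1}\preceq I$. Then $\mathbb E'Q_h\preceq\tilde Q$. Each entry of $Q_h$ is a quadratic form in $h$ given by one block of $Q$. Its variance is at most twice the squared Frobenius norm of that block, so
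$$\mathbb E'\|Q_h-\mathbb E'Q_h\|_F^2\le2f^2.$$
The Cauchy–Schwarz inequality and $\mathbb E'(v^Th)^4=3(\mathbb E'(v^Th)^2)^2$ now give
$$\mathbb E'\big[(v^Th)^2\|Q_h\|_2\big]\le(\alpha+\sqrt6f)\,\mathbb E'(v^Th)^2.$$
Multiplying by $L^g$ and averaging over $g$, we find
$$\mathbb E[(v^Th)^2\sigma(h)^2L_h]\le(1+2\alpha+5f)J.$$
Another use of the Cauchy–Schwarz inequality yields
$$\mathbb E[L_h\zeta_v^2]\ge\frac J{1+2\alpha+5f}.\tag{15}$$

Second, let $s_g=(v^T\Sigma v)^{1/2}$, so that $J=\mathbb E[L^gs_g^2]$. By Cramer's rule, the compression of $I+2Q^g$ to $v^\perp$ has determinant $s_g^2\det(I+2Q^g)$. Hence $F=\mathbb E[L^g/s_g]$, and Hölder's inequality gives
$$L^3\le JF^2.\tag{16}$$

Third, let $u$ be a unit eigenvector of $\tilde Q$ for the eigenvalue $\alpha$. Then $L_{h'}\le(1+2h'^TQ^uh')^{-1/2}$. We have $\operatorname{tr}Q^u=\alpha$ and $\|Q^u\|_2\le f$. The compression of $Q^u$ to $v^\perp$ thus has trace at least $\alpha-f$ and norm at most $f$. By Lemma 1(b) and Jensen's inequality,
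$$F^{-2}\ge1+2\alpha-6f.\tag{17}$$
Combining (15), (16), and (17) proves the lemma. ∎

*Proof of Lemma 3.* Take $P=ayy^T$. Under the reweighted law of $g$, the variable $a(y^T\omega)^2$ is distributed as $\mu(h)\xi$. The expectation in the lemma is therefore at most $\mathbb E[L_h(1-\mu(h))_+]$. The function $s\mapsto(1-s)_+$ is nonincreasing and convex, so the claim follows from (14) and Lemma 14. ∎

*Proof of Theorem 2.* Exchanging the factors if necessary, assume that $\alpha=\|\tilde Q\|_2\ge\|\hat Q\|_2$. Let $a=\operatorname{tr}P$, and let $\mathcal I$ denote the expectation to be bounded. By (14),
$$\mathcal I=\mathbb E\big[L_h(1-\mu(h))\big]\le\sup_{\|v\|_2=1}\mathbb E\big[L_h(1-a\zeta_v^2)\big].\tag{18}$$
We use a small absolute constant $c_0\le1/101$, chosen in Case 3. The constant $\kappa_0$ is chosen after $c_0$.

*Case 1: $1+2\alpha\ge c_0(1+2M)$.* Then $f\le C\kappa(1+2\alpha)$. Lemma 15 and (18) give $\mathcal I\le L-a'L^3$ with $a'=(1-C\kappa)a\ge0$. We use $1-s\le(1+2s)^{-1/2}$ for $s\geq 0$, followed by (5):
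$$\mathcal I\le(L^{-2}+2a')^{-1/2}\le(1+2\operatorname{tr}Q-4f+2a')^{-1/2}\le\frac{1+C\kappa}{\sqrt{1+2M}}.$$

In the remaining cases, $1+2\alpha<c_0(1+2M)$. This implies
$$1+2M\le2.02\,M,\qquad M\ge\frac1{2.02\,c_0},\qquad\alpha\le1.01\,c_0M.$$
It suffices to show that $\mathcal I\le(2.02\,M)^{-1/2}$.

*Case 2: $a\ge2M/3$.* For small $\kappa_0$, Lemma 14 applies. With (18), it gives
$$\mathcal I\le0.76\,(4M/3)^{-1/2}<(2.02\,M)^{-1/2}.$$

*Case 3: $\operatorname{tr}Q\ge M/3$.* We use $\mathcal I\le L$ and the matrix $\Theta$ of Lemma 1(a). Let
$$X=\|\Theta\|_F^2,\qquad Y=\|\Theta\Theta^T\|_F^2.$$
Then $\mathbb EX=2\operatorname{tr}Q\ge2M/3$ and $\operatorname{Var}X=8f^2$. The three pairings in the Gaussian fourth-moment formula give
$$\mathbb EY\le4\big(\|\tilde Q\|_F^2+\|\hat Q\|_F^2+f^2\big)\le8\alpha M+4f^2.$$
By the inequalities of Chebyshev and Markov, the event $\{X\ge M/2,\ Y\le M^2/8\}$ fails with probability at most $65c_0+320\kappa^2$. On this event,
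$$\det(I+\Theta\Theta^T)\ge\frac{X^2-Y}2\ge\frac{M^2}{16}.$$
On its complement, we use $\det(I+\Theta\Theta^T)\ge1+X$ and the Cauchy–Schwarz inequality. Lemma 1(b) gives $\mathbb E(1+X)^{-1}\le2/M$ for small $\kappa_0$. Altogether,
$$L\le\frac4M+\sqrt{\frac{2(65c_0+320\kappa^2)}M}.$$
Since $M\ge1/(2.02\,c_0)$, this is at most $(2.02\,M)^{-1/2}$ once $c_0$ and $\kappa_0$ are sufficiently small. ∎
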